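# Quantum Policy Gradient Attains the Full Quadratic Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** With coherent access to a Markov decision process, a quantum learner can evaluate a policy to accuracy $\epsilon$ in about $\epsilon^{-1}$ episodes. For *optimizing* a general parametric policy, the best bound we know of is $\tilde O(\epsilon^{-3/2})$. We close this gap. Our algorithm runs two policies in superposition, uses defensive importance weights to estimate the difference of their gradients, and arranges these differences in a binary tree. Under weak gradient domination, its last iterate is $\epsilon$-optimal after $\tilde O(\min\{\sqrt d\,\epsilon^{-1},\epsilon^{-2}\})$ episodes, where $d$ is the number of parameters. A matching lower bound shows that the joint dependence on $d$ and $\epsilon$ is optimal up to logarithms. The method also has polylogarithmic regret, apart from the approximation error of the policy class. For mean-squared smooth stochastic optimization, it lowers the quantum cost of finding a stationary point from $\tilde O(\sqrt d\,\epsilon^{-7/3})$ to $\tilde O(\sqrt d\,\epsilon^{-2})$.

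**Table 1.** Cost of finding an $\epsilon$-optimal policy. Horizon and regularity constants are omitted, as is the dimension in the QNPG row. WGD is weak gradient domination. FND is Fisher non-degeneracy with bounded transfer error, which implies WGD.

| Algorithm | Access | Complexity | Guarantee | Policy class |
|---|---|---|---|---|
| LVR-PG (Cesani et al., 2026) | Classical | $\tilde O(\epsilon^{-2})$ | Last iterate | General, WGD |
| Wang et al. (2021) | Quantum | $\tilde O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert\epsilon^{-1})$ | Output policy | Tabular |
| QNPG (Xu and Aggarwal, 2025) | Quantum | $\tilde O(\epsilon^{-3/2})$ | Average iterate | General, FND |
| **DDQ-PG (Theorem 5.1)** | Quantum | $\tilde O(\min\{\sqrt d\epsilon^{-1},\epsilon^{-2}\})$ | Last iterate | General, WGD |
| **Lower bound (Theorem 3.1)** | Quantum | $\Omega(\min\{\sqrt d\epsilon^{-1},\epsilon^{-2}\})$ | Any output | General, WGD |

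## 1 Introduction

Policy Gradient (PG) methods are often trained in a simulator, where most of their cost goes into averaging trajectories. If the simulator runs on a quantum computer, averaging becomes quadratically cheaper (Montanaro, 2015). For tabular problems, this gain is known to extend to finding a near-optimal policy (Wang et al., 2021), at a cost that grows with the number of states.

For parametric policies the picture is incomplete. Jerbi et al. (2023) estimate a single policy gradient at a cost proportional to $\epsilon^{-1}$. Under weak gradient domination, gradient ascent needs about $\epsilon^{-1}$ such estimates, so the total is no better than the classical rate $\epsilon^{-2}$. Xu and Aggarwal (2025) beat that rate with a quantum natural policy gradient of complexity $\tilde O(\epsilon^{-3/2})$, which remains polynomially above the cost of evaluating one policy.

In the classical model, Cesani et al. (2026) reach the optimal rate by reusing earlier gradient estimates. Building on Paczolay et al. (2024), they sample from a *defensive* mixture (Owen and Zhou, 2000) of two consecutive policies. One trajectory then gives an unbiased estimate of the difference of the two gradients, with standard deviation proportional to the distance between the parameters.

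This estimator suits a quantum learner particularly well. Quantum mean estimation has a cost linear in the standard deviation, so the price of a gradient difference is proportional to the distance it spans. One long difference costs no more than the short ones it replaces, and it contributes only one error. We use this observation to decide whether general policy optimization admits the full quadratic speedup, and in which dimensions.

**Original Contributions.**

- In Section 3, we prove that every quantum algorithm needs $\Omega(\min\{\sqrt d\,\epsilon^{-1},\epsilon^{-2}\})$ queries, even under gradient domination without bias.
- In Section 4, we introduce Dyadic Defensive Quantum PG (DDQ-PG). It estimates all gradients along an adaptively chosen path at a cost governed by the length of that path.
- In Section 5, we show that DDQ-PG matches the lower bound up to logarithmic factors and horizon terms. We also bound its regret and improve the quantum rates of Sidford and Zhang (2023) and Liu et al. (2024) for finding stationary points.

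## 2 Preliminaries

**Notation.** Vector norms are Euclidean, and $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. The symbol $\tilde O$ hides factors polylogarithmic in $d$, $1/\epsilon$, the inverse failure probability and the problem constants.

**Interaction Protocol.** A Markov Decision Process (MDP) has state and action spaces $\mathcal S,\mathcal A$, a kernel $P$, an initial law $\rho_0$, rewards $|r(s,a)|\le R$ and a discount $\gamma\in[0,1)$. The spaces are finite, but their sizes enter none of our upper bounds. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$. Their probabilities are positive and continuously differentiable in a neighborhood of $\Theta$. The objective is
$$J(\theta)=\mathbb E_{\pi_\theta}\sum_{h\ge0}\gamma^hr(s_h,a_h),\qquad |J(\theta)|\le V:=\frac R{1-\gamma}.$$

As is usual in quantum reinforcement learning (Wang et al., 2021; Jerbi et al., 2023), the environment is accessed through unitaries
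$$O_\rho|0\rangle=\sum_s\sqrt{\rho_0(s)}\,|s\rangle,\qquad O_P|s,a\rangle|0\rangle=|s,a\rangle\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle,$$
and an oracle $O_r$ that writes $r(s,a)$ into a register. A *query* is one use of an oracle, its inverse or a controlled version. The learner knows its policy class and can compute $\pi_\theta$ and $\nabla\log\pi_\theta$ reversibly. Operations that do not involve the environment are free, and arithmetic is exact.

**Policy Gradients.** Let $J_H$ be the objective truncated to $h<H$. Write $p^h_\theta$ for the law of the prefix $(s_0,a_0,\dots,s_h,a_h)$ under $\pi_\theta$. Define
$$Z^h_\theta=\sum_{l=0}^h\nabla\log\pi_\theta(a_l|s_l),\qquad X_\theta=\sum_{h<H}\gamma^hr(s_h,a_h)Z^h_\theta.$$
Since $Z^h_\theta=\nabla\log p^h_\theta$, the mean of $X_\theta$ under $\pi_\theta$ is $\nabla J_H(\theta)$.

Alternating the policy circuit with $O_P$ prepares the superposition of length-$H$ trajectories. A second circuit evaluates $X_\theta$ on them. We call each use of such a preparation or evaluation circuit, possibly inverted or controlled, an *episode*. An episode costs $O(H)$ queries, and we will have $H=\tilde O(1/(1-\gamma))$.

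**Quantum Mean Estimation.** Let $X$ be an $\mathbb R^d$-valued random variable on a finite space, given by preparation and evaluation circuits. Cornelissen et al. (2022) prove the following. For $n\ge\log(d/\delta)$, there is an algorithm with $\tilde O(n)$ uses of the circuits that estimates $\mathbb EX$ with $\ell_\infty$ error at most $\sqrt{\operatorname{Var}(X)}\log(d/\delta)/n$, with probability at least $1-\delta$.

Suppose $\operatorname{Var}(X)\le\sigma^2$. Taking $n=\lceil(1+\sqrt d\sigma/\alpha)\log(d/\delta)\rceil$ gives Euclidean error at most $\alpha$. The geometric median of means gives the same guarantee from $O((1+\sigma^2/\alpha^2)\log(1/\delta))$ classical samples (Minsker, 2015). We write $\mathrm{Mean}(X,\sigma,\alpha,\delta)$ for the cheaper procedure. Its number of episodes is
$$\tilde O\big(1+\min\{\sqrt d\,\sigma/\alpha,\ \sigma^2/\alpha^2\}\big).\tag{1}$$
This is the only quantum subroutine we use.

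## 3 Learning Framework

**Assumptions.** We need one condition on the policies and one on the objective.

**Assumption 3.1 (Regularity).** There are $C_1,L_S>0$ such that, for all $\theta,\theta'\in\Theta$ and $s\in\mathcal S$:

1. $\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^4\le C_1^4$;
2. $\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|^2\le L_S^2\|\theta-\theta'\|^2$.

The first condition is weaker than the uniform score bound of Cesani et al. (2026) and Xu and Aggarwal (2025). The second is due to Paczolay et al. (2024). Throughout, set
$$\nu=\frac{RC_1}{(1-\gamma)^{3/2}},\qquad L=\frac{6R(C_1^2+L_S)}{(1-\gamma)^2}.$$

**Proposition 3.1.** *Under Assumption 3.1, $\nabla J$ is $L$-Lipschitz on $\Theta$. Moreover, $\mathbb E\|X_\theta\|^2\le\nu^2$ and $\|\nabla J(\theta)-\nabla J_H(\theta)\|\le\nu\gamma^{H/2}$ for all $\theta\in\Theta$.*

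The proof is in Appendix A. Let $\mathcal P_\Theta$ be the Euclidean projection and let
$$\mathcal G(\theta)=L\big(\mathcal P_\Theta(\theta+\nabla J(\theta)/L)-\theta\big)$$
be the gradient mapping. Fix a starting point $\theta^0$ and a benchmark $J^*\le V$. The benchmark may be the best value in the class or the optimal value of the MDP.

**Assumption 3.2 (WGD).** There are $\chi>0$ and $\psi\ge0$ such that every $\theta\in\Theta$ with $J(\theta)\ge J(\theta^0)$ satisfies
$$J^*-J(\theta)\le\chi\|\mathcal G(\theta)\|+\psi.$$

The learner knows $R,\gamma,C_1,L_S$ and $\chi$. It does not need $J^*$ or $\psi$.

**Lower Bound for Quantum Policy Optimization.** We first determine how much a quantum learner could gain.

**Theorem 3.1 (Query Complexity Lower Bound).** *Let $d\ge1$, $\gamma\in[1/2,1)$ and $0<\epsilon\le V/80$. There are a policy class with $\Theta\subset\mathbb R^d$ and a family of MDPs, with oracles, that satisfy Assumptions 3.1 and 3.2 with $C_1=L_S=1$, $\chi=2$, $\psi=0$ and $J^*=\max_\Theta J$, and for which the following holds. A quantum algorithm that returns an $\epsilon$-optimal $\hat\theta\in\Theta$ with probability at least $2/3$ on every member of the family makes, in the worst case,*
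$$\Omega\big(\min\{\sqrt d\,V/\epsilon,\ V^2/\epsilon^2\}\big)$$
*queries.*

Bounds of this shape are known for mean estimation (Cornelissen et al., 2022) and stochastic convex optimization (Sidford and Zhang, 2023). Here the learner may also choose which states and actions to query. Appendix D gives a direct proof, which combines Assouad's hypercube argument with the adversary method of Ambainis (2002).

**Matching the Lower Bound.** A rough calculation shows why inserting (1) into a standard recursive estimator does not suffice. Ignore $d$, and consider $\epsilon^{-1}$ steps of length $\epsilon$ with a refresh every $m$ steps. A refresh costs $\epsilon^{-1}$. Between refreshes, $m$ errors accumulate. Even if they are centered, each difference needs accuracy $\epsilon/\sqrt m$ and therefore costs $\sqrt m$. The total is $\epsilon^{-1}(\sqrt m+(\epsilon m)^{-1})$, which is at best of order $\epsilon^{-4/3}$. To reach $\epsilon^{-1}$, we will write each gradient as a sum of only logarithmically many estimates.

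## 4 The DDQ-PG Framework

**Defensive Importance Sampling.** Given $\theta,\theta'\in\Theta$, put one qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$ and let it control which of the two policies acts throughout the episode. The trajectory prefixes then have the laws $q^h=(p^h_\theta+p^h_{\theta'})/2$. Define
$$\omega^h_\theta=\frac{p^h_\theta}{q^h},\qquad\omega^h_{\theta'}=\frac{p^h_{\theta'}}{q^h},\qquad Y_{\theta',\theta}=\sum_{h<H}\gamma^hr(s_h,a_h)\big(\omega^h_{\theta'}Z^h_{\theta'}-\omega^h_\theta Z^h_\theta\big).$$
Both weights lie in $[0,2]$. The factors $\rho_0$ and $P$ cancel in them, so the learner can evaluate $Y_{\theta',\theta}$ with $O(H)$ queries to $O_r$.

**Lemma 4.1 (Mean-Squared Smoothness).** *Under Assumption 3.1, for all $\theta,\theta'\in\Theta$,*
$$\mathbb EY_{\theta',\theta}=\nabla J_H(\theta')-\nabla J_H(\theta),\qquad\big(\mathbb E\|Y_{\theta',\theta}\|^2\big)^{1/2}\le\min\{3\nu,\ L\|\theta'-\theta\|\}.$$

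This is a per-decision, fourth-moment version of the bound of Paczolay et al. (2024) and Cesani et al. (2026). They apply it to consecutive iterates. We rely on its validity for distant ones, where ordinary importance weights can have exponentially large variance.

**The Dyadic Estimator.** For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared. We obtain the gradient estimate $v_k$ at $\theta_k$ by adding to $v_{k^-}$ an estimate of $\mathbb EY_{\theta_k,\theta_{k^-}}$. For example, $v_{13}$ is built along $0\to8\to12\to13$. Each $v_k$ contains logarithmically many errors, and each step of the path is spanned by logarithmically many differences.

Binary decompositions of this kind are used in private counting (Dwork et al., 2010). They have been applied to gradient differences in submodular minimization (Axelrod et al., 2020) and private optimization (Asi et al., 2021; Arora et al., 2023). In our setting, the linear cost in (1) gives every level of the tree the same cost bound.

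**Algorithm 1:** $\mathrm{Ascent}(\theta_0,g,\Gamma,\delta)$, with gradient threshold $g>0$ and length budget $\Gamma>0$.

Set
$$K=\Big\lceil\frac{L\Gamma}g\Big\rceil,\quad b=\lceil\log_2(K+1)\rceil,\quad\alpha=\frac g{8(b+1)},\quad H=\Big\lceil\frac{2\log(2+8\nu/g)}{1-\gamma}\Big\rceil.$$
For $k=0,1,\dots$:

1. If $k=0$, set $\sigma_0=\nu$ and $v_0=\mathrm{Mean}(X_{\theta_0},\sigma_0,\alpha,\delta/K)$.
2. If $k\ge1$, set $\sigma_k=\min\{3\nu,L\|\theta_k-\theta_{k^-}\|\}$ and
$$v_k=v_{k^-}+\mathrm{Mean}(Y_{\theta_k,\theta_{k^-}},\sigma_k,\alpha,\delta/K).$$
3. Set $\theta_{k+1}=\mathcal P_\Theta(\theta_k+v_k/L)$ and $\ell_k=\|\theta_{k+1}-\theta_k\|$.
4. If $\ell_k<g/L$, return $\theta_k$.
5. If $\ell_0+\dots+\ell_k\ge\Gamma$, return $\theta_{k+1}$.

**Algorithm 2:** DDQ-PG$(\theta^0,\epsilon,\delta)$.

Set $S=1+\lceil\log_2(V/\epsilon)\rceil$. For $j=1,\dots,S$, let $\epsilon_j=2^{1-j}V$ and
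$$\theta^j=\mathrm{Ascent}\big(\theta^{j-1},\ \epsilon_j/(2\chi),\ 8\chi,\ \delta/S\big).$$
Return $\theta^S$.

All parameters and gradient estimates are classical. No quantum state is kept between calls to Mean.

## 5 Convergence and Optimality

Full proofs for this section are in Appendices B and C. Throughout, $\delta\in(0,1/3]$.

**Theorem 5.1 (Global Convergence of DDQ-PG).** *Let Assumptions 3.1 and 3.2 hold, and let $0<\epsilon\le V$. With probability at least $1-\delta$, DDQ-PG returns a parameter with $J^*-J(\theta^S)\le\psi+\epsilon$. The number of episodes is always at most*
$$\tilde O\Big(1+\min\Big\{\sqrt d,\ 1+\frac{\chi\nu}\epsilon\Big\}\,\frac{\chi\nu+\chi^2L}\epsilon\Big).$$

*Proof sketch.*

**Part I: The Cost of Tracking.** Differences on one level of the tree span disjoint pieces of the path. By Lemma 4.1, their standard deviations sum to at most $L\Gamma$. By (1), all gradients are obtained to accuracy $g/4$ with $\tilde O(1+\sqrt d(\nu+L\Gamma)/g)$ episodes.

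**Part II: Progress per Unit Length.** A short step certifies that the gradient mapping is small. Any other step raises $J$ by at least $g/4$ times its length.

**Part III: Halving the Gap.** In stage $j$, a small gradient mapping gives a gap of at most $\psi+\epsilon_j$ by WGD. Otherwise the path reaches length $8\chi$ and $J$ rises by at least $\epsilon_j$. The stage costs form a geometric series. ∎

Theorems 3.1 and 5.1 determine the minimax query complexity. For fixed $R$ and $\gamma\ge1/2$, and fixed constants $C_1,L_S\ge1$ and $\chi\ge2$, it is
$$\tilde\Theta\big(\min\{\sqrt d\,\epsilon^{-1},\ \epsilon^{-2}\}\big).$$
The speedup is quadratic in fixed dimension and disappears when $d$ reaches order $\epsilon^{-2}$.

The defensive mixture executes only iterates of the current stage, which also controls regret. As in Zhong et al. (2024), we charge each episode the gap of the policy it uses. A mixture is charged the larger of its two gaps.

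**Corollary 5.1 (Regret).** *Let Assumptions 3.1 and 3.2 hold. Given $T$ episodes, run DDQ-PG with $\epsilon=V/T$ and play its output in any that remain. With probability at least $1-\delta$, the regret is at most*
$$\psi T+\tilde O\big(V+\sqrt d\,(\chi\nu+\chi^2L)\big),$$
*where the hidden factor is polylogarithmic in $T$.*

Zhong et al. (2024) obtained polylogarithmic regret for tabular and linear mixture MDPs. Corollary 5.1 needs WGD, but no model of the transitions.

### 5.1 On Fisher-Non-Degeneracy

Let $F(\theta)$ be the Fisher matrix under the normalized discounted state-action distribution of $\pi_\theta$, and let $A^\theta$ be the advantage function. Let $\mu^*$ be the corresponding distribution of an optimal policy, whose value we take as $J^*$. Up to the normalization of $\epsilon_{\rm bias}$, the setting of Xu and Aggarwal (2025) has Lipschitz scores uniformly bounded by $C_1$, together with
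$$F(\theta)\succeq\mu_FI,\qquad\mathbb E_{\mu^*}\Big[\big(A^\theta-(1-\gamma)\langle F(\theta)^{-1}\nabla J(\theta),\nabla\log\pi_\theta\rangle\big)^2\Big]\le\epsilon_{\rm bias}.\tag{2}$$

**Corollary 5.2 (Complexity under FND).** *Let $\Theta=\mathbb R^d$ and let Assumption 3.1 hold with scores uniformly bounded by $C_1$. Suppose (2) holds whenever $J(\theta)\ge J(\theta^0)$. Then Theorem 5.1 applies with $\chi=C_1/\mu_F$ and $\psi=\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$. For fixed $R,C_1,L_S,\mu_F$, the number of queries is $\tilde O(\sqrt d\,(1-\gamma)^{-3}\epsilon^{-1})$.*

### 5.2 On Stationary Points

Without WGD, a single call to Algorithm 1 finds a stationary policy.

**Theorem 5.2 (Stationary Policies).** *Let Assumption 3.1 hold, and let $\Delta>0$ bound $\sup_\Theta J-J(\theta^0)$. With probability at least $1-\delta$, $\mathrm{Ascent}(\theta^0,4\epsilon/5,10\Delta/\epsilon,\delta)$ returns $\theta$ with $\|\mathcal G(\theta)\|\le\epsilon$. The number of episodes is*
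$$\tilde O\big(1+\sqrt d\,(\nu/\epsilon+L\Delta/\epsilon^2)\big).$$

**Corollary 5.3 (Stochastic Optimization).** *Let $f:\mathbb R^d\to\mathbb R$ be differentiable with $\sup f-f(\theta^0)\le\Delta$. Let $G(\theta,\xi)$ be an unbiased stochastic gradient with a finite seed space, variance at most $\nu^2$, and*
$$\mathbb E\|G(\theta',\xi)-G(\theta,\xi)\|^2\le L^2\|\theta'-\theta\|^2.$$
*Given circuits that prepare $\xi$ and evaluate $G$, one can find $\theta$ with $\|\nabla f(\theta)\|\le\epsilon$, with probability at least $1-\delta$, using $\tilde O(1+\sqrt d(\nu/\epsilon+L\Delta/\epsilon^2))$ calls.*

In this model, Sidford and Zhang (2023) obtained $\tilde O(\sqrt d\,\epsilon^{-5/2})$ and Liu et al. (2024) obtained $\tilde O(\sqrt d\,\epsilon^{-7/3})$. The exponent in Corollary 5.3 is that of gradient descent with exact gradients.

## 6 Conclusions

Defensive gradient differences, arranged dyadically, give the optimal quantum complexity of policy optimization in both accuracy and dimension. Our upper and lower bounds do not match in $\chi$ or in the horizon, and we do not show that Theorem 5.2 is optimal. The results count queries to a coherent, invertible simulator. They do not address gate counts or hardware noise.

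## Appendix A. Mean-Squared Smoothness

Sums over prefixes run over those of positive probability. This set does not depend on $\theta$, because all policies are positive.

**Lemma A.1.** *Let $n=h+1$. Under $p^h_\theta$, we have $\mathbb E\|Z^h_\theta\|^2\le nC_1^2$ and $\mathbb E\|Z^h_\theta\|^4\le4n^2C_1^4$.*

*Proof.* Write $Z^h_\theta=Z+U$, where $U$ is the last score. Given the history up to $s_h$, the vector $U$ has mean zero, second moment at most $C_1^2$ and fourth moment at most $C_1^4$. The first claim follows by induction.

For the second, expand $(\|Z\|^2+2\langle Z,U\rangle+\|U\|^2)^2$. Cauchy–Schwarz and $4\|Z\|\|U\|^3\le2\|Z\|^2\|U\|^2+2\|U\|^4$ give
$$\|Z+U\|^4\le\|Z\|^4+4\|Z\|^2\langle Z,U\rangle+8\|Z\|^2\|U\|^2+3\|U\|^4.$$
The second term has mean zero. Hence the $n$-th score adds at most $(8(n-1)+3)C_1^4$ to the fourth moment. These increments sum to at most $4n^2C_1^4$. ∎

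We will use the following two facts, the second of which follows from the first by Cauchy–Schwarz:
$$\sum_{h\ge0}\gamma^h(h+1)=\frac1{(1-\gamma)^2},\qquad\sum_{h\ge H}\gamma^h\sqrt{h+1}\le\frac{\gamma^{H/2}}{(1-\gamma)^{3/2}}\quad(H\ge0).\tag{3}$$

**Proof of Lemma 4.1.** Fix $h$, and put $n=h+1$ and $u=\|\theta'-\theta\|$. Drop the index $h$. Write $p,\omega,Z$ for the objects at $\theta$ and $p',\omega',Z'$ for those at $\theta'$.

For any function $\phi$ of the prefix, $\mathbb E_q[\omega\phi]=\mathbb E_p\phi$ and $\mathbb E_q[\omega'\phi]=\mathbb E_{p'}\phi$. This gives the formula for the mean.

Since $\omega^2\le2\omega$, Lemma A.1 gives $\|\omega Z\|_{L^2(q)}\le\sqrt{2n}\,C_1$, and likewise for $\omega'Z'$. Minkowski's inequality and (3) yield $\|Y_{\theta',\theta}\|_{L^2}\le2\sqrt2\,\nu\le3\nu$.

For the other bound, decompose
$$\omega'Z'-\omega Z=\min\{\omega,\omega'\}(Z'-Z)+(\omega'-\omega)_+Z'-(\omega-\omega')_+Z.\tag{4}$$
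By Minkowski's inequality and the second condition of Assumption 3.1, the first term has second moment at most
$$2\,\mathbb E_p\|Z'-Z\|^2\le2n^2L_S^2u^2.$$

For the second term, use $(\omega'-\omega)_+=\omega'(1-p/p')_+$, $\omega'^2\le2\omega'$ and Cauchy–Schwarz:
$$\mathbb E_q\big[(\omega'-\omega)_+^2\|Z'\|^2\big]\le2\big(\mathbb E_{p'}(1-p/p')_+^4\big)^{1/2}\big(\mathbb E_{p'}\|Z'\|^4\big)^{1/2}.\tag{5}$$
Let $p_t,Z_t$ correspond to $\theta+t(\theta'-\theta)\in\Theta$. Then
$$\frac{d}{dt}p_t^{1/4}=\tfrac14p_t^{1/4}\langle\theta'-\theta,Z_t\rangle.$$
Using $1-x\le4(1-x^{1/4})$ on $[0,1]$, then Jensen's inequality and Lemma A.1, we get
$$\mathbb E_{p'}(1-p/p')_+^4\le4^4\sum\big(p'^{1/4}-p^{1/4}\big)^4\le u^4\int_0^1\mathbb E_{p_t}\|Z_t\|^4\,dt\le4n^2C_1^4u^4.$$
Thus (5) is at most $8n^2C_1^4u^2$. The third term of (4) is symmetric, so
$$\|\omega'Z'-\omega Z\|_{L^2(q)}\le\sqrt2\,n(L_S+4C_1^2)u\le6n(L_S+C_1^2)u.$$
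Multiplying by $R\gamma^h$ and summing with (3) gives $\|Y_{\theta',\theta}\|_{L^2}\le Lu$. ∎

**Proof of Proposition 3.1.** Since $\mathcal S$ and $\mathcal A$ are finite, the scores are locally bounded and the series for $J$ can be differentiated term by term:
$$\nabla J(\theta)=\sum_{h\ge0}\gamma^h\,\mathbb E[r(s_h,a_h)Z^h_\theta].$$
By Lemma A.1, the variable $r(s_h,a_h)Z^h_\theta$ has $L^2$ norm at most $RC_1\sqrt{h+1}$. The bounds on $X_\theta$ and on the truncation error follow from (3). Lemma 4.1 and Jensen's inequality show that $\nabla J_H$ is $L$-Lipschitz for every $H$. Letting $H\to\infty$ gives the same for $\nabla J$. ∎

## Appendix B. Intermediate Results

Lemmas B.1 and B.2 concern one call $\mathrm{Ascent}(\theta_0,g,\Gamma,\delta)$ under Assumption 3.1.

**Lemma B.1 (Estimation Error and Cost).** *The call makes at most $K$ iterations, and its number of episodes is always at most*
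$$\tilde O\Big(1+\min\Big\{\sqrt d,\ 1+\frac\nu g\Big\}\frac{\nu+L\Gamma}g\Big).$$
*With probability at least $1-\delta$, every computed $v_k$ satisfies $\|v_k-\nabla J(\theta_k)\|\le g/4$.*

*Proof.* If iteration $k$ is reached, neither stopping test has succeeded earlier. Hence
$$kg/L\le\ell_0+\dots+\ell_{k-1}<\Gamma.\tag{6}$$
In particular $k\le K-1<2^b$. Let $N$ be the last iteration reached.

*Accuracy.* Given the past, each call to Mean receives a fixed random variable. Its variance is at most $\sigma_k^2$ by Proposition 3.1 or Lemma 4.1. So the call fails with conditional probability at most $\delta/K$, and with probability at least $1-\delta$ no call fails.

The chain $k,k^-,(k^-)^-,\dots,0$ has at most $b+1$ members, and $v_k$ is the sum of the estimates made at those members. Their true means telescope to $\nabla J_H(\theta_k)$. When no call fails,
$$\|v_k-\nabla J_H(\theta_k)\|\le(b+1)\alpha=g/8.$$
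The truncation error is at most $\nu e^{-(1-\gamma)H/2}\le g/8$.

*Cost.* Fix $i\in\{0,\dots,b-1\}$. The indices with $k-k^-=2^i$ are the odd multiples of $2^i$, so their intervals $[k^-,k)$ are disjoint. By the triangle inequality and (6),
$$\sum_{1\le k\le N:\ k-k^-=2^i}\|\theta_k-\theta_{k^-}\|\le\ell_0+\dots+\ell_{N-1}<\Gamma.$$
Summing over $i$ gives $\sum_{k=0}^N\sigma_k\le\nu+bL\Gamma$. Since $\sigma_k\le3\nu$, the minimum in (1) is at most $\min\{\sqrt d,3\nu/\alpha\}\,\sigma_k/\alpha$. The total cost is therefore
$$\tilde O\Big(K+\min\Big\{\sqrt d,\frac{3\nu}\alpha\Big\}\frac{\nu+bL\Gamma}\alpha\Big).$$
Substituting $K\le1+L\Gamma/g$ and $\alpha=g/(8(b+1))$ proves the claim, since $b$ is logarithmic. This bound does not require the estimates to be accurate. ∎

**Lemma B.2 (Progress).** *On the accuracy event of Lemma B.1, every executed policy and the output $\theta_{\rm out}$ have value at least $J(\theta_0)$. Moreover,*
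$$\|\mathcal G(\theta_{\rm out})\|\le5g/4\qquad\text{or}\qquad J(\theta_{\rm out})\ge J(\theta_0)+g\Gamma/4.$$

*Proof.* The optimality condition of the projection gives $\langle v_k,\theta_{k+1}-\theta_k\rangle\ge L\ell_k^2$. If $\ell_k\ge g/L$, smoothness then yields
$$J(\theta_{k+1})-J(\theta_k)\ge L\ell_k^2-\frac g4\ell_k-\frac L2\ell_k^2\ge\frac g4\ell_k.\tag{7}$$
A point reached by a shorter step is neither executed nor returned. This proves the first claim.

If the call ends in step 5, summing (7) gives the second alternative. If it ends in step 4, nonexpansiveness of the projection gives
$$\|\mathcal G(\theta_k)\|\le L\ell_k+\|v_k-\nabla J(\theta_k)\|\le5g/4.\qquad∎$$

## Appendix C. Convergence

**Proof of Theorem 5.1.** With probability at least $1-\delta$, the accuracy events of all $S$ stages hold. We work on this event. By Lemma B.2, the values $J(\theta^j)$ are nondecreasing, so Assumption 3.2 applies to every $\theta^j$.

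Put $x_j=J^*-\psi-J(\theta^j)$ and $\epsilon_0=2V$. We show by induction that $x_j\le\epsilon_j$. This holds for $j=0$, because $J^*\le V$ and $J\ge-V$.

Stage $j$ uses $g=\epsilon_j/(2\chi)$ and $\Gamma=8\chi$. Under the first alternative of Lemma B.2, WGD gives
$$x_j\le5\chi g/4\le\epsilon_j.$$
Under the second alternative,
$$x_j\le x_{j-1}-g\Gamma/4\le2\epsilon_j-\epsilon_j=\epsilon_j.$$
Since $\epsilon/2<\epsilon_S\le\epsilon$, the output has the required accuracy.

By Lemma B.1, the number of episodes in stage $j$ is
$$n_j=\tilde O\Big(1+\min\Big\{\sqrt d,\ 1+\frac{\chi\nu}{\epsilon_j}\Big\}\frac{\chi\nu+\chi^2L}{\epsilon_j}\Big).\tag{8}$$
The total follows from $\epsilon_j>\epsilon/2$ and $\sum_j1/\epsilon_j\le4/\epsilon$. ∎

**Proof of Corollary 5.1.** On the same event, every policy executed in stage $j$ has value at least $J(\theta^{j-1})$. Its gap is therefore at most $\psi+2\epsilon_j$. The output has gap at most $\psi+V/T$. Hence the regret of the first $T$ episodes is at most
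$$\psi T+V+\sum_{j=1}^S2\epsilon_jn_j.$$
Now apply (8), with $S=O(1+\log T)$ and $\sum_{j\ge1}\epsilon_j\le2V$. ∎

**Proof of Corollary 5.2.** We recall the argument of Ding et al. (2022). The performance difference lemma states that $J^*-J(\theta)=\mathbb E_{\mu^*}[A^\theta]/(1-\gamma)$. By (2) and Jensen's inequality,
$$J^*-J(\theta)\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\mathbb E_{\mu^*}\langle F(\theta)^{-1}\nabla J(\theta),\nabla\log\pi_\theta\rangle\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\frac{C_1}{\mu_F}\|\nabla J(\theta)\|.$$
Since $\mathcal G=\nabla J$ on $\mathbb R^d$, this is Assumption 3.2. Multiplying the episode bound of Theorem 5.1 by $\tilde O(1/(1-\gamma))$ gives the query bound. ∎

**Proof of Theorem 5.2.** With these parameters, the second alternative of Lemma B.2 would raise $J$ by $2\Delta$, which is impossible. The first alternative gives $\|\mathcal G(\theta_{\rm out})\|\le\epsilon$. Lemma B.1 gives the cost. ∎

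**Proof of Corollary 5.3.** Run Algorithm 1 with $X_\theta=G(\theta,\xi)$ and $Y_{\theta',\theta}=G(\theta',\xi)-G(\theta,\xi)$. These are unbiased for $\nabla f(\theta)$ and $\nabla f(\theta')-\nabla f(\theta)$, with no truncation error. Their standard deviations are at most $\nu$ and $\min\{2\nu,L\|\theta'-\theta\|\}$. By Jensen's inequality, $f$ is $L$-smooth. Lemmas B.1 and B.2 use no other property of the objective, so the proof of Theorem 5.2 applies. ∎

## Appendix D. Lower Bound

**Proof of Theorem 3.1.** We hide $m$ signs in the transitions. A good policy must recover most of them, while one query makes little progress on all of them combined.

**Part I: Construction of the Hard Instances.** Set
$$c=\gamma V,\qquad m=\min\Big\{d,\Big\lfloor\Big(\frac c{40\epsilon}\Big)^2\Big\rfloor\Big\},\qquad\mu=\frac{40\epsilon\sqrt m}c,\qquad\varrho=\frac1{2\sqrt m}.$$
Since $c\ge V/2\ge40\epsilon$, we have $m\ge1$ and $0<\mu\le1$.

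The states are $1,\dots,m$, with reward zero, and two absorbing states $s_\pm$, with rewards $\pm R$. The initial state is uniform on $\{1,\dots,m\}$, and the actions are $a=\pm1$. The instance indexed by $z\in\{\pm1\}^m$ has
$$P_z(s_\pm|i,a)=\frac{1\pm az_i\mu}2.$$

We implement its oracle as follows. Choose $\beta\in(0,\pi/4]$ with $\sin2\beta=\mu$. Controlled on $(i,a)$, the oracle first applies a fixed unitary taking $|0\rangle$ to $(|s_+\rangle+|s_-\rangle)/\sqrt2$. It then rotates the plane spanned by $|s_\pm\rangle$ through the angle $az_i\beta$ towards $|s_+\rangle$. This gives the correct amplitudes, because $\cos^2(\pi/4-az_i\beta)=(1+az_i\mu)/2$. Its action when controlled on an absorbing state does not depend on $z$, and neither do $O_\rho$ and $O_r$.

Take $\Theta=[-\varrho,\varrho]^m\times\{0\}^{d-m}$ and $\pi_\theta(a|i)=\frac12+\frac{a\theta_i}4$. The policy is uniform at $s_\pm$.

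**Part II: Verification of the Assumptions.** At state $i$, the only nonzero coordinate of the score is $a/(2+a\theta_i)$. Since $|\theta_i|\le1/2$, it is bounded by $2/3$ and is $4/9$-Lipschitz. So Assumption 3.1 holds with $C_1=L_S=1$.

The objective is linear:
$$J(\theta)=\frac{c\mu}{2m}\sum_{i\le m}z_i\theta_i,\qquad\|\nabla J\|=\frac{c\mu}{2\sqrt m}\le L.$$
Let $\theta^*$ be its maximizer and put $\theta^+=\theta+\mathcal G(\theta)/L\in\Theta$. The projection inequality gives $\langle\nabla J-\mathcal G(\theta),\theta^*-\theta^+\rangle\le0$. Since $\Theta$ has diameter one,
$$J^*-J(\theta)=\langle\nabla J,\theta^*-\theta^+\rangle+\langle\nabla J,\theta^+-\theta\rangle\le\|\mathcal G(\theta)\|+\frac{\|\nabla J\|}L\|\mathcal G(\theta)\|\le2\|\mathcal G(\theta)\|.$$
Thus Assumption 3.2 holds on all of $\Theta$ with $\chi=2$ and $\psi=0$.

**Part III: From Policies to Signs.** Put $\hat z_i=1$ if $\hat\theta_i\ge0$, and $\hat z_i=-1$ otherwise. The gap equals
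$$J^*-J(\hat\theta)=\frac{c\mu}{2m}\sum_{i\le m}(\varrho-z_i\hat\theta_i).$$
All terms are nonnegative, and each wrong sign contributes at least $c\mu\varrho/(2m)=10\epsilon/m$. An $\epsilon$-optimal output therefore has at most $m/10$ wrong signs. Writing $e_i(z)=\Pr_z(\hat z_i\ne z_i)$, we obtain for every $z$
$$\frac1m\sum_ie_i(z)\le\frac13+\frac23\cdot\frac1{10}=\frac25.\tag{9}$$

**Part IV: The Effect of One Query.** By deferring measurements, we may assume that the algorithm consists of unitaries independent of $z$, interleaved with $T$ queries to $O_P$, and followed by one projective measurement. Let $\phi_t^z$ be its state after $t$ queries. Let $z^i$ be $z$ with the $i$-th sign flipped. For uniform $z$, define
$$W_t=\mathbb E_z\sum_{i=1}^m\big|\langle\phi_t^z,\phi_t^{z^i}\rangle\big|.$$
Then $W_0=m$, and unitaries independent of $z$ preserve every overlap.

Let $Q^z$ be the next query, possibly inverted or controlled, and let $\phi^z$ be the state just before it. Let $\Pi_i$ project onto the subspace where the queried state is $i$. Each $Q^z$ commutes with each $\Pi_i$. The difference $Q^z-Q^{z^i}$ vanishes outside the range of $\Pi_i$, and its norm is at most $2\sin\beta\le2\mu$. Hence
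$$\big|\langle Q^z\phi^z,Q^{z^i}\phi^{z^i}\rangle-\langle\phi^z,\phi^{z^i}\rangle\big|\le2\mu\|\Pi_i\phi^z\|\|\Pi_i\phi^{z^i}\|\le\mu\big(\|\Pi_i\phi^z\|^2+\|\Pi_i\phi^{z^i}\|^2\big).$$
Sum over $i$ and average over $z$. Since $z^i$ is also uniform and $\sum_i\|\Pi_i\phi^z\|^2\le1$, one query decreases $W_t$ by at most $2\mu$. Therefore
$$W_T\ge m-2\mu T.\tag{10}$$

**Part V: Query Complexity Lower Bound.** Fix $z$ and $i$, and write $e=e_i(z)$ and $e'=e_i(z^i)$. Split both final states according to the outcome $\hat z_i$. Two applications of Cauchy–Schwarz give
$$\big|\langle\phi_T^z,\phi_T^{z^i}\rangle\big|\le\sqrt{(1-e)e'}+\sqrt{e(1-e')}\le\Phi\Big(\frac{e+e'}2\Big),\qquad\Phi(x):=2\sqrt{x(1-x)}.$$
The function $\Phi$ is concave on $[0,1]$ and increasing on $[0,1/2]$. Averaging over $z$ and $i$, Jensen's inequality and (9) yield
$$W_T\le m\,\Phi(2/5)\le0.98\,m.$$
Together with (10), this gives
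$$T\ge\frac m{100\mu}=\frac{c\sqrt m}{4000\,\epsilon}.$$
Finally, $c\ge V/2$ and $\sqrt m\ge\min\{\sqrt d,\ c/(40\sqrt2\,\epsilon)\}$. Hence $T=\Omega(\min\{\sqrt d\,V/\epsilon,\ V^2/\epsilon^2\})$. ∎
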